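# Batching Any Active Learning Policy: The Speed–Cost Trade-off for Fully Bayesian Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch active learning saves rounds by spending labels. We determine the exchange rate for Gaussian processes with unknown hyperparameters. Given any sequential policy that queries $n$ of $N$ noisy labels under one of $M$ Gaussian models, we construct a policy with adaptive batch sizes. Under each model, its mean squared error is at most $1+\delta$ times that of the sequential policy, plus $\epsilon$. For fixed $\delta$ and signal-to-noise ratio, it uses $O(\log(M/\epsilon))$ batches of expected size $O(n\log^2N)$, however large $n$ is. For any number of batches $R$ above a constant, the extra label cost is a factor $(M/\epsilon)^{O(1/R)}$, up to logarithms. The kernels are arbitrary, and no submodularity is assumed. A factor $M^{\Omega(1/R)}$ is necessary, and so is some dependence on $\log N$, even for two models. The guarantee extends to continuous hyperparameters and unknown constraints.

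## 1 Introduction

An active learning (AL) method is judged by its speed, the number of rounds of feedback, and by its cost, the number of labels. A sequential policy can adapt to every label but needs $n$ rounds for $n$ labels. A batch policy is faster, but commits to queries before knowing whether they are useful.

Adachi et al. (2024) balance the two by letting the batch size vary. Their method, AdaBatAL, quantizes a target distribution to a fixed quadrature precision, and uses a fully Bayesian Gaussian process (FBGP) as its AL model. They bound the quadrature error of one batch, and describe the batch size rule as a heuristic. This leaves open the question that motivates it: *how many labels does an $R$-round learner need in order to predict as well as the best sequential learner?*

With known hyperparameters, one batch is optimal. With unknown hyperparameters, the best design depends on the kernel, and the best queries for learning the kernel depend on the function values already seen. The second effect can make almost every round of feedback count, even with only two candidate kernels (Theorem 2(b)). We show that, with noisy labels, it can be removed at a price polylogarithmic in the pool size. The number of rounds is then governed by the logarithm of the number of models.

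Like AdaBatAL, our method quantizes a measure on the pool and lets that measure determine the batch size. We simulate the sequential policy and weight each point by the *largest probability it ever had* of being queried during the simulation.

**Contributions**

1. **Competing with every policy.** Any sequential policy for FBGP regression or quadrature, including the Bayes-optimal one, can be matched in logarithmically many batches with polylogarithmic label overhead (Theorem 1).
2. **Speed–cost trade-off.** At fixed accuracy and signal-to-noise ratio, the worst-case overhead of $R$ rounds is $M^{\Theta(1/R)}$ up to logarithms, for all $R$ above a constant (Theorems 1 and 2).
3. **Unknown constraints.** With $p$ continuous hyperparameters and constraints of VC dimension $v$, it suffices to use $p+v$ rounds, up to a logarithmic factor (Corollary 1).

## 2 Background

Throughout, $C$ and $c$ are positive absolute constants whose values may change, and $|\cdot|$ is the Euclidean norm.

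**Fully Bayesian Gaussian processes.** Given a hyperparameter $\theta$, the latent function on the pool is $f\sim\mathcal N(m_\theta,K_\theta)$. The labels $y$ are $f$ plus independent Gaussian noise. The mean, kernel and noise variances may all depend on $\theta$ (Riis et al., 2022).

**Regular laws.** Fix $\kappa\ge1$. We call a Gaussian law *regular* if its covariance satisfies $\Sigma\succeq I$ and $\Sigma(i,i)\le\kappa$ for all $i$. After rescaling, this says that no label variance exceeds $\kappa$ times the smallest noise variance. The mean is unrestricted, and the condition number can be of order $\kappa N$. Conditioning on some coordinates leaves a regular law on the rest, because the conditional precision is a principal submatrix of $\Sigma^{-1}\preceq I$.

**Connection to quadrature.** Let $F$ be jointly Gaussian with $y$, and put $\mathrm v(U)=\operatorname{tr}\operatorname{Cov}(F\mid y_U)$. When $F$ is an integral of $f$, this is the Bayesian quadrature variance. The posterior formulas are unchanged if $U$ is chosen adaptively. Hence a policy that labels a random set $S$ has mean squared error at least $\mathbb E\,\mathrm v(S)$.

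**In summary.** For known $\theta$, the best fixed set is optimal (Wasilkowski and Woźniakowski, 1984). Any benefit of feedback comes from not knowing $\theta$.

## 3 Batching a Sequential Policy

### 3.1 Problem Setting

The pool is $\{1,\dots,N\}$ and $|\Theta|=M$. Under $\theta\in\Theta$, the labels $y\in\mathbb R^N$ and the target $F\in\mathbb R^d$ have a joint Gaussian law $P_\theta$. We assume

$$
\text{the law of } y \text{ is regular},\qquad \mathbb E_\theta|F|^2\le1. \tag{1}
$$

The second condition only fixes the unit of error. The target may be a weighted vector of test values (regression), an integral (quadrature), or a function of $\theta$ (model selection). Repeated measurements are modelled by duplicating pool points.

A *sequential policy* $A$ draws a random seed, adaptively queries $n$ distinct points $x_1,\dots,x_n$, and outputs an estimate $a$. Its *run* $\omega$ consists of the seed, the queries and their labels. Write $S_t=\{x_1,\dots,x_t\}$ and $S(\omega)=S_n$. Let $\mathcal F_t$ be generated by the seed and the first $t$ labels, so that $x_t$ is $\mathcal F_{t-1}$-measurable.

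An *$R$-round policy* queries $R$ sets in succession. For either kind of policy, $\operatorname{risk}_\theta=\mathbb E_\theta|a-F|^2$.

### 3.2 Quantizing the Forecast of a Policy

Fix an integer *width* $W\ge2$ and put $L=10\log(\kappa NW)$. Suppose the labels on $U$ are known. Define the tempered posterior $\nu(\theta)\propto p_\theta(y_U)^{1/2}$, where $p_\theta$ is the density under $P_\theta$.

The *forecast* $G$ is the law of the following simulated run. Draw $\theta'\sim\nu$ and $\tilde y\sim P_{\theta'}(\cdot\mid y_U)$, and run $A$ from the start on $\tilde y$. No real label is used up.

To sample a *forecast design* $D$, draw $\omega\sim G$ and compute along it

$$
p_t(i)=G(i\in S_n\mid\mathcal F_{t-1}),\qquad p^*(i)=\max_{1\le t\le n}p_t(i).
$$

Then include each point $i$ in $D$ independently with probability

$$
d_i=\min\{1,\kappa Lp^*(i)\}. \tag{2}
$$

Since $p_t(x_t)=1$, the design contains $S(\omega)$. It also contains the points that the policy came close to querying.

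### 3.3 The Batch Algorithm

The parameters are $W$, an even number of rounds $R$, a trimming level $\beta\le1/8$, and $\epsilon$. Start with no labels and $S(\omega_0)=\emptyset$. In round $r=1,\dots,R$:

1. Draw $j$ uniformly from $\{0,\dots,W-1\}$, and draw independent forecast designs $D_1,\dots,D_j$.
2. Query the unlabelled points of $S(\omega_{r-1})\cup D_1\cup\dots\cup D_j$. Let $U_r$ be the set labelled so far.
3. Update the forecast, draw one run $\omega_r$ from it, and record its output $a_r$.

Finally, consider the subsets containing at least a fraction $1-2\beta$ of the last $R/2$ outputs. Choose one with the smallest sum of squared deviations from its mean. Return this mean, projected onto the centred ball of radius $7/\sqrt\epsilon$. We call the resulting policy $\mathrm{Batch}(A)$.

### 3.4 Adaptive Batch Sizes

The batch size reflects how unpredictable the policy currently is. If the forecast is certain of $S_n$, all the designs equal $S_n$.

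In general $p_t(i)$ is a $[0,1]$-valued martingale under $G$, with mean $\bar p_i=G(i\in S_n)$. The maximal inequality gives

$$
\mathbb E\,p^*(i)\le\int_0^1\min\{1,\bar p_i/u\}\,du=\bar p_i\log(e/\bar p_i).
$$

Since $\sum_i\bar p_i=n$, concavity gives $\sum_i\mathbb E\,p^*(i)\le n\log(eN/n)$. Thus, given any history, the next batch has expected size at most

$$
10\,W\kappa\, n\,\log(\kappa NW)\log(eN/n). \tag{3}
$$

### 3.5 Error Bounds

**Theorem 1.** *Assume (1). Let $\delta,\epsilon\in(0,1/2]$ and $\beta=c\delta^2$, and suppose that*

$$
W\ge(2/\delta)^C,\qquad R\ge\frac C{\delta^2}\Big(1+\frac{\log(M/\epsilon)}{\log W}\Big).
$$

*For every sequential policy $A$ with $n$ queries, the $R$ batches of $\mathrm{Batch}(A)$ each have expected size at most (3), and*

$$
\operatorname{risk}_\theta(\mathrm{Batch}(A))\le(1+\delta)\operatorname{risk}_\theta(A)+\epsilon\qquad\text{for every }\theta\in\Theta.
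$$

For fixed $\delta$, three choices of width illustrate the trade-off. Here $h=\log(M/\epsilon)$ is large.

| Rounds | Width $W$ |
|---|---|
| $O(h)$ | $O(1)$ |
| $O(h/\log h)$ | $O(h)$ |
| any $R$ above a constant | $O(1)\cdot(M/\epsilon)^{O(1/R)}$ |

The guarantee holds for each $\theta$, so it can be averaged over any hyperprior. In particular, it applies to the Bayes-optimal sequential policy. For the Bayes risk, the ordinary posterior mean can replace our final estimator.

The main step does not involve the target. It says that nearly all the simulated runs could have been drawn by a learner who knew $\theta$.

**Proposition 1.** *Fix the true $\theta$. One can couple the runs $\omega_r$ with runs $\omega_r^\circ$ such that, given the history up to the labels of round $r$, $\omega_r^\circ$ is a run of $A$ on a fresh draw from $P_\theta(\cdot\mid y_{U_r})$. The number $X$ of rounds with $\omega_r\ne\omega_r^\circ$ satisfies*

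$$
\mathbb E\,W^{X/40}\le M\exp(CRW^{-1/40}).
$$

The proofs are in Appendices A and B. The idea is as follows. After a batch, a rival model either has much lower likelihood than the truth, or one more forecast design would add little evidence against it. In the second case, the *adaptive* policy also adds little evidence, for as long as it stays within reach of the forecast. So a round whose simulation is inaccurate must sharply reduce the total weight of the rivals, and this cannot happen often.

### 3.6 Continuous Hyperparameters and Unknown Constraints

As in Adachi et al. (2024), suppose that a query outside an unknown feasible set yields no label. It returns a violation flag and still counts towards the cost.

**Corollary 1.** *Let $\theta\in[0,1]^p$ with $p\ge1$. Let $f\sim\mathcal N(m_\theta,K_\theta)$, let the noise variance be $\sigma_\theta^2\ge1$, and let $F=\Phi f$, with (1) holding. Suppose that $\|\Phi\|\le H$, and that $\sigma_\theta$ and the entries of $m_\theta,K_\theta$ are $H$-Lipschitz for the supremum norm, where $H\ge1$. Suppose the feasible set belongs to a known class of VC dimension $v$. Then there is a batch policy with the guarantees of Theorem 1 for every $\theta$ and every feasible set, with $\log(M/\epsilon)$ replaced by $(p+v)\log(2NH/\epsilon)$.*

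The proof is in Appendix C.

## 4 Related Work

**Active learning with unknown hyperparameters.** Krause and Guestrin (2007) bound the advantage of sequential over fixed designs in terms of the hyperparameter entropy. Their bound is additive and concerns an information criterion. It does not control prediction error or interpolate between one round and $n$ rounds. Riis et al. (2022) propose FBGP acquisition functions, and Theorem 1 applies to the policies these define.

**Limited adaptivity.** Chen and Krause (2013) and Esfandiari et al. (2021) give batch guarantees under adaptive submodularity, which Gaussian variance reduction need not satisfy.

The closest result is that of Ghuge et al. (2021) for submodular cover with $s$ scenarios. They obtain overhead $s^{1/r}$ in $r$ rounds, up to factors polynomial in $r$ and logarithms, with a nearly matching lower bound. A scenario there determines every observation. Applying this to a Gaussian process would mean discretizing the random function itself, whereas our bound counts only the models.

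Batched kernel bandits (Li and Scarlett, 2022; Ma et al., 2026) attain near-minimax rates for a known kernel. Our comparison is with a given policy on a given family of models.

**Techniques.** Building batches from simulated sequential runs is due to Azimi et al. (2010). Random paths of a decision tree also underlie adaptivity gap bounds (Gupta et al., 2017). We further use:

- the square-root likelihood supermartingale (Walker and Hjort, 2001; Zhang, 2006);
- the method of mixtures (de la Peña et al., 2004);
- conditioning on a random number of samples, as in the pinning lemma (Montanari, 2008);
- least trimmed squares (Rousseeuw, 1984).

Lemma 2 is a decoupling inequality in the spirit of de la Peña and Giné (1999).

## 5 Lower Bounds

Neither $M$ nor $N$ can be removed from Theorem 1. Call an $R$-round policy *accurate at cost $T$* if, for every $\theta$, it has risk at most $1/10$ and uses at most $T$ labels in expectation.

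**Theorem 2.** *For every large integer $m$ there are two families satisfying (1), with $\kappa\le2$ and $\log N=\Theta(m)$. In each, a sequential policy with $n$ queries has risk at most $1/100$ for every $\theta$, and the following hold for all $R$.*

*(a) In the first family, $M=2^m$ and $n=O(m\log m)$. Every $R$-round policy accurate at cost $T$ has $T\ge cM^{1/R}$.*

*(b) In the second, $M=2$, the labels have mean zero, and $n=2m$. Every $R$-round policy accurate at cost $T$ has*

$$
R\cdot\frac Tn\ge c\,\frac{\log N}{\log\log N}.
$$

The proof is in Appendix D. Part (a) is a noisy version of the standard tree argument (compare Ghuge et al., 2021). In part (b), constant label overhead requires $\Omega(n/\log n)$ rounds. On an exponentially large pool, one unknown bit of the kernel can thus make learning almost fully sequential.

## 6 Discussion and Limitations

For FBGP active learning with noisy labels, the complexity of the hyperparameter family determines how much feedback is needed. The complexity of the function affects the label budget $n$, but does not enter the bound on rounds.

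The trade-off is tight only up to logarithms and the constant in the exponent, and our constants are large. The batch size grows essentially linearly in $\kappa$, so noise-free labels are not covered; we do not know whether this dependence is necessary. We count labels and rounds, and do not analyse the cost of computing forecasts. Theorem 1 needs a conditionally Gaussian target, which excludes optimization. Finally, the guarantee is for the method of Section 3 and does not cover AdaBatAL itself.

## References

- Adachi, Hayakawa, Jørgensen, Wan, Nguyen, Oberhauser, Osborne (2024). Adaptive batch sizes for active learning: a probabilistic numerics approach. *AISTATS*.
- Azimi, Fern, Fern (2010). Batch Bayesian optimization via simulation matching. *NeurIPS*.
- Chen, Krause (2013). Near-optimal batch mode active learning and adaptive submodular optimization. *ICML*.
- de la Peña, Giné (1999). *Decoupling: From Dependence to Independence*. Springer.
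- de la Peña, Klass, Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*
- Esfandiari, Karbasi, Mirrokni (2021). Adaptivity in adaptive submodularity. *COLT*.
- Ghuge, Gupta, Nagarajan (2021). The power of adaptivity for stochastic submodular cover. *ICML*.
- Gupta, Nagarajan, Singla (2017). Adaptivity gaps for stochastic probing: submodular and XOS functions. *SODA*.
- Krause, Guestrin (2007). Nonmyopic active learning of Gaussian processes: an exploration–exploitation approach. *ICML*.
- Li, Scarlett (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- Ma, Chen, Scarlett (2026). Batched kernelized bandits: refinements and extensions. arXiv:2603.12627.
- Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- Riis, Antunes, Hüttel, Azevedo, Pereira (2022). Bayesian active learning with fully Bayesian Gaussian processes. *NeurIPS*.
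- Rousseeuw (1984). Least median of squares regression. *JASA*.
- Walker, Hjort (2001). On Bayesian consistency. *JRSS B*.
- Wasilkowski, Woźniakowski (1984). Can adaption help on the average? *Numer. Math.*
- Zhang (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*

# Appendix

## A Proof of Proposition 1

In A.1–A.4 we condition on the history before one round. Previously labelled coordinates are then constants shared by all models. We omit them from vectors and matrices, and a query to one of them reveals nothing. Let $P$ be the current posterior of $y$ under the true model, and let $G$ be the current forecast. We also write $P$ for the joint law of $y\sim P$ and a run of $A$ on $y$.

Put $J=W^{1/4}$. Let $\tau$ be the first time $t$ at which the likelihood ratio $dP/dG$ on $\mathcal F_t$ exceeds $J$, or $n$ if there is no such time. By the maximal inequality, $G(\tau<n)\le1/J$.

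If $\sigma\le\tau$ is an $(\mathcal F_t)$-stopping time and $Y\ge0$ is $\mathcal F_{t-1}$-measurable, then

$$
\mathbb E_P[Y\mathbf 1_{t\le\sigma}]\le J\,\mathbb E_G[Y\mathbf 1_{t\le\sigma}]. \tag{4}
$$

Indeed, $\{t\le\sigma\}\in\mathcal F_{t-1}$, and on this event the likelihood ratio at time $t-1$ is at most $J$.

### A.1 Quantization

Fix a regular covariance $\Sigma$. For a vector $h$ and a set $S$, define

$$
|h|_S^2=h_S^\top\Sigma_{SS}^{-1}h_S=\max_{\operatorname{supp}\alpha\subseteq S}\big(2\alpha^\top h-\alpha^\top\Sigma\alpha\big).
$$

This seminorm increases with $S$, and

$$
|\Sigma\alpha|_S^2\le\alpha^\top\Sigma\alpha,\qquad |h|_S^2\le\sum_{i\in S}h(i)^2. \tag{5}
$$

For weights $p(i)\in[0,1]$, define

$$
q(h,p)=\min_{h=\Sigma\alpha+\rho}\Big\{\alpha^\top\Sigma\alpha+L\sum_ip(i)\rho(i)^2\Big\}.
$$

The minimizer satisfies $\alpha(i)=Lp(i)\rho(i)$. With $0/0=0$, it follows that

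$$
q(h,p)=\alpha^\top h=\alpha^\top\Sigma\alpha+\sum_i\frac{\alpha(i)^2}{Lp(i)}. \tag{6}
$$

**Lemma 1.** *Fix finitely many vectors $h_s$ with $\sum_sh_s(i)^2\le20\kappa J$ for all $i$, and weights $p_s\le p^*$. If $D$ is drawn according to (2), then*

$$
\min\Big\{1,\sum_sq(h_s,p_s)\Big\}\le22J\,\mathbb E\min\Big\{1,\sum_s|h_s|_D^2\Big\}.
$$

*Proof.* Let $q=\sum_sq(h_s,p_s)$, with minimizers $\alpha_s$. Put

$$
\tilde\alpha_s(i)=\frac{\alpha_s(i)\mathbf 1_{i\in D}}{d_i},\qquad Y=\sum_s\tilde\alpha_s^\top h_s,\qquad V=\sum_s\tilde\alpha_s^\top\Sigma\tilde\alpha_s.
$$

We have $1/d_i-1\le1/(\kappa Lp_s(i))$. By independence, (6) and Cauchy–Schwarz,

$$
\mathbb EY=q,\qquad \mathbb EV\le q,\qquad
\operatorname{Var}Y=\sum_i\Big(\frac1{d_i}-1\Big)\Big(\sum_s\alpha_s(i)h_s(i)\Big)^2\le20Jq.
$$

For any $z$, the quantity $2zY-z^2V-z^2Y^2$ is at most $1$. By the variational formula, it is also at most $\sum_s|h_s|_D^2$. At $z=1/(1+q+20J)$ its expectation is at least $q/(1+q+20J)\ge\min\{1,q\}/(22J)$. ∎

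### A.2 Decoupling

The policy may choose $S_\sigma$ so that a martingale looks unusually large on it. The next lemma bounds this effect using the forecast probabilities $p_t$.

**Lemma 2.** *Let $\sigma\le\tau$ be an $(\mathcal F_t)$-stopping time. Let $h_t$ be $\mathcal F_{t-1}$-measurable vectors such that*

$$
\sum_{t\le\sigma}h_t(i)^2\le20\kappa J\ \text{ for all } i,\qquad \sum_{t\le\sigma}q(h_t,p_t)\le1.
$$

*Let $(\xi_t)$ be adapted to a filtration containing $(\mathcal F_t)$. Suppose that under $P$, given the past in that filtration, $\xi_t$ is standard normal whenever $h_t\neq0$. Then*

$$
\mathbb E_P\Big|\sum_{t\le\sigma}h_t\xi_t\Big|_{S_\sigma}^2\le2J\,\mathbb E_G\sum_{t\le\sigma}q(h_t,p_t)+\frac CW.
$$

*Proof.* Write $h_t=\Sigma\alpha_t+\rho_t$ using the minimizer for $q(h_t,p_t)$. Both parts are $\mathcal F_{t-1}$-measurable. Put $Y_i=\sum_{t\le\sigma}\rho_t(i)\xi_t$ and $V_i=\sum_{t\le\sigma}\rho_t(i)^2$. By (5) and the orthogonality of martingale increments, the left side is at most

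$$
2\,\mathbb E_P\sum_{t\le\sigma}\alpha_t^\top\Sigma\alpha_t+2\,\mathbb E_P\sum_{i\in S_\sigma}Y_i^2. \tag{7}
$$

Since $(\Sigma\alpha_t)(i)^2\le\kappa\,\alpha_t^\top\Sigma\alpha_t$, we have $V_i\le42\kappa J$. Let $u=e^{-L/2}$. Integrating $\mathbb E_Pe^{\lambda Y_i-\lambda^2V_i/2}=1$ over $\lambda\sim\mathcal N(0,1/u)$ gives

$$
\mathbb E_P\Big[\sqrt{\tfrac u{V_i+u}}\,\exp\Big(\tfrac{Y_i^2}{2(V_i+u)}\Big)\Big]=1.
$$

Apply $z\le L+e^{(z-L)/2}$ with $z=Y_i^2/(V_i+u)$. This gives $Y_i^2\le LV_i+E_i$, where $E_i\ge0$ and

$$
\mathbb E_PE_i\le Le^{-L/2}+e^{-L/4}(42\kappa J+1)^{3/2}\le\frac C{NW}.
$$

Next, $\sum_{i\in S_\sigma}V_i=\sum_{s,t\le\sigma}\rho_s(x_t)^2$. Each term is $\mathcal F_{\max(s,t)-1}$-measurable, so (4) gives

$$
\mathbb E_P\sum_{i\in S_\sigma}V_i\le J\,\mathbb E_G\sum_{s\le\sigma}\sum_i\mathbf 1_{i\in S_n}\rho_s(i)^2=J\,\mathbb E_G\sum_{s\le\sigma}\sum_ip_s(i)\rho_s(i)^2.
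$$

Apply (4) also to the first term of (7), and add the bounds. ∎

### A.3 Comparing a Run with One More Design

Let $Q$ be another regular law. Write $\mathrm{KL}(U)=\mathrm{KL}(P_{y_U}\|Q_{y_U})$, and let $\omega_{\le\tau}$ be the run stopped at $\tau$.

**Lemma 3.** *Fix $U$ with $\mathrm{KL}(U)\le J$. Put $g(S)=\mathrm{KL}(U\cup S)-\mathrm{KL}(U)$ and $\bar g=\mathbb E\min\{1,g(D)\}$, where $D$ is a forecast design. Then*

$$
\mathbb E_P\,\mathrm{TV}\big(P(\omega_{\le\tau}\in\cdot\mid y_U),\,Q(\omega_{\le\tau}\in\cdot\mid y_U)\big)\le C\sqrt{J^2\bar g+1/W}.
$$

*Proof.* Given $y_U$, the other coordinates have laws $\mathcal N(\mu_P,\Sigma_P)$ and $\mathcal N(\mu_Q,\Sigma_Q)$. The vector $\Delta=\mu_P-\mu_Q$ is affine in $y_U$. We use A.1 and A.2 with $\Sigma=\Sigma_Q$, ignoring the points of any set that lie in $U$.

Put $\varphi(\lambda)=\lambda-1-\log\lambda$. For a fixed set $S$, the chain rule gives

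$$
2g(S)=\mathbb E_P|\Delta|_S^2+\sum_k\varphi(\lambda_k), \tag{8}
$$

where the $\lambda_k$ are the eigenvalues of $(\Sigma_Q)_{SS}^{-1}(\Sigma_P)_{SS}$. If $g(S)\le1/20$, they all lie in $[1/2,2]$.

*Step 1: two martingales.* Apply Gram–Schmidt to the coordinate vectors of $x_1,x_2,\dots$. Call the results $u_t$ for the inner product $\Sigma_P$, and $w_t$ for $\Sigma_Q$. Set both to zero if $x_t$ is already labelled or lies in $U$. Define

$$
b_t=(\Sigma_P-\Sigma_Q)u_t,\qquad\xi_t=u_t^\top(y-\mu_P),\qquad \Delta_t=\Delta+\sum_{s\le t}b_s\xi_s.
$$

Under $P$, the $\xi_t$ are the standardized innovations for $\mathcal B_t=\mathcal F_t\vee\sigma(y_U)$. Thus $\Delta_t$ is a $(\mathcal B_t)$-martingale.

Let $\xi_t'$ be the standardized innovations for the smaller filtration $\mathcal F_t$. Gaussian conditioning gives vectors $c_t$ with

$$
\mathbb E_P[\Delta\mid\mathcal F_t]=\mathbb E_P\Delta+\sum_{s\le t}c_s\xi_s',\qquad
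\operatorname{Cov}_P(\Delta\mid\mathcal F_t)=\operatorname{Cov}_P\Delta-\sum_{s\le t}c_sc_s^\top. \tag{9}
$$

Both $b_t$ and $c_t$ depend only on $x_1,\dots,x_t$.

*Step 2: the coefficients.* Suppose $g(S_t)\le1/20$. Bessel's inequality gives $\sum_{s\le t}(\Sigma_Pu_s)(i)^2\le\kappa$. Since $\Sigma_Q\preceq2\Sigma_P$ on $S_t$, it also gives $\sum_{s\le t}(\Sigma_Qu_s)(i)^2\le2\kappa$. Hence $\sum_{s\le t}b_s(i)^2\le6\kappa$.

As $\varphi(\lambda)\ge\lambda/2-1$, the assumption $\mathrm{KL}(U)\le J$ implies $\operatorname{Cov}_Py_U\preceq6J\operatorname{Cov}_Qy_U$. So $\operatorname{Var}_P\mu_Q(i)\le6J\kappa$, while $\operatorname{Var}_P\mu_P(i)\le\kappa$. By (9), $\sum_sc_s(i)^2\le14J\kappa$. Therefore

$$
g(S_t)\le1/20\quad\Longrightarrow\quad\sum_{s\le t}\big(b_s(i)^2+c_s(i)^2\big)\le20\kappa J\ \text{ for all }i. \tag{10}
$$

Now let $D\supseteq S_n$ have $g(D)\le1/20$, with eigenvalues $\lambda_k$ as in (8). On $D$ we have $\sum_tu_tu_t^\top\preceq(\Sigma_P)_{DD}^{-1}$, so

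$$
\sum_t|b_t|_D^2\le\sum_k\frac{(\lambda_k-1)^2}{\lambda_k}\le Cg(D).
$$

By (8) and (9), also $\sum_t|c_t|_D^2\le2g(D)$. It follows that for *every* $D\supseteq S_n$,

$$
\min\Big\{1,\sum_t\big(|b_t|_D^2+|c_t|_D^2\big)\Big\}\le C\min\{1,g(D)\}. \tag{11}
$$

Put $q_t=q(b_t,p_t)+q(c_t,p_t)$. On runs with $g(S_n)\le1/20$, apply Lemma 1 conditionally on the run, using (10) and (11). On all other runs, $g(D)>1/20$. We obtain

$$
\mathbb E_G\min\Big\{1,\sum_{t\le n}q_t\Big\}\le CJ\bar g,\qquad\mathbb E_G\min\{1,g(S_n)\}\le\bar g. \tag{12}
$$

*Step 3: stopping.* Let $\sigma$ be the largest $t\le\tau$ with $g(S_t)\le1/20$ and $\sum_{s\le t}q_s\le1$. Both quantities are nondecreasing and $\mathcal F_{t-1}$-measurable, so $\sigma$ is a stopping time. Apply (4) to the events $\{\sigma=t-1<\tau\}$ and to the increments of $g(S_t)$. With (12), this gives

$$
P(\sigma<\tau)\le CJ^2\bar g,\qquad\mathbb E_P\,g(S_\sigma)\le J\bar g. \tag{13}
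$$

By (8) and (9),

$$
\mathbb E_P\big[|\Delta|_{S_\sigma}^2\mid\mathcal F_\sigma\big]\le4g(S_\sigma)+2\Big|\sum_{t\le\sigma}c_t\xi_t'\Big|_{S_\sigma}^2.
$$

By (10), Lemma 2 applies to both $(c_t,\xi_t')$ and $(b_t,\xi_t)$. Together with (12) and (13), it yields

$$
\mathbb E_P|\Delta_\sigma|_{S_\sigma}^2\le C(J^2\bar g+1/W). \tag{14}
$$

*Step 4: the divergence of the stopped run.* Consider a step with $w_t\ne0$; other steps reveal nothing given $y_U$. Given $\mathcal B_{t-1}$, the new label is equivalent to $w_t^\top(y-\mu_Q)$, which is standard normal under $Q$. Under $P$,

$$
\mathbb E_P[y-\mu_Q\mid\mathcal B_{t-1}]=\Delta_{t-1}+\Sigma_Q\sum_{s<t}u_s\xi_s.
$$

Since $w_t^\top\Sigma_Qu_s=0$ for $s<t$, the variable has conditional law $\mathcal N(w_t^\top\Delta_{t-1},\gamma_t)$ under $P$. Here $\gamma_t$ depends only on $x_1,\dots,x_t$; set $\gamma_t=1$ when $w_t=0$.

Thus twice the expected KL divergence between the laws of $\omega_{\le\sigma}$ given $y_U$ equals

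$$
\mathbb E_P\sum_{t\le\sigma}\varphi(\gamma_t)+\mathbb E_P\sum_{t\le\sigma}(w_t^\top\Delta_{t-1})^2.
$$

The chain rule for a fixed query sequence bounds the first sum by $2g(S_\sigma)$. On $\{t\le\sigma\}$ we have $\Delta_{t-1}=\mathbb E_P[\Delta_\sigma\mid\mathcal B_{t-1}]$. By Jensen's inequality, the second expectation is at most

$$
\mathbb E_P\sum_{t\le\sigma}(w_t^\top\Delta_\sigma)^2=\mathbb E_P|\Delta_\sigma|_{S_\sigma}^2.
$$

By (13), (14) and Pinsker's inequality, the claimed bound holds for $\omega_{\le\sigma}$. Passing to $\omega_{\le\tau}$ adds at most $P(\sigma<\tau)\le\min\{1,CJ^2\bar g\}\le C\sqrt{J^2\bar g}$. ∎

### A.4 One Round

**Lemma 4.** *For nondegenerate Gaussian laws, $\mathbb E_P\sqrt{dQ/dP}\le C\,\mathrm{KL}(P\|Q)^{-1/5}$.*

*Proof.* After an affine change of variables, $Q=\mathcal N(0,I)$ and $P=\mathcal N(\mu,\operatorname{diag}\lambda)$. The left side is $e^{-b}$, where $b=\sum_kb_k$ and

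$$
b_k=\frac12\log\frac{1+\lambda_k}{2\sqrt{\lambda_k}}+\frac{\mu_k^2}{4(1+\lambda_k)}\ge0.
$$

In particular, $\lambda_k\le4e^{4b}$. Comparing behaviour at $\lambda_k=0,1,\infty$ shows that $\varphi(\lambda_k)+\mu_k^2\le C(1+\lambda_k)b_k$. Summing gives $\mathrm{KL}(P\|Q)\le Cbe^{4b}\le Ce^{5b}$. ∎

Let $U$ be the batch of the current round, and let $Q_{\theta'}$ be the current posterior under $\theta'$. Put

$$
\ell_{\theta'}=\frac{dQ_{\theta'}}{dP}(y_U),\qquad Z=\sum_{\theta'}\nu(\theta')\sqrt{\ell_{\theta'}}.
$$

Let $T$ be the total variation distance between the updated forecast and $P(\omega\in\cdot\mid y_U)$.

**Lemma 5.** $\mathbb EZ\le1$ *and* $\mathbb E[ZT]\le CW^{-1/20}$.

*Proof.* The first bound is Jensen's inequality. The updated weights are $\nu(\theta')\sqrt{\ell_{\theta'}}/Z$. Let $T_{\theta'}$ be the total variation distance in Lemma 3 for $Q=Q_{\theta'}$. By convexity,

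$$
ZT\le\sum_{\theta'}\nu(\theta')\sqrt{\ell_{\theta'}}\,\big[T_{\theta'}+Q_{\theta'}(\tau<n\mid y_U)\big].
$$

By Cauchy–Schwarz, the second term contributes in expectation at most

$$
\Big(\sum_{\theta'}\nu(\theta')Q_{\theta'}(\tau<n)\Big)^{1/2}=G(\tau<n)^{1/2}\le J^{-1/2}.
$$

For the first term, fix $\theta'$. By Lemma 4, batches with $\mathrm{KL}(U)>J$ contribute at most $CJ^{-1/5}$.

For the other batches, extend the designs to $D_1,\dots,D_W$. Let $k_j$ be the value of $\mathrm{KL}$ on the batch that uses $j$ of them. The sequence $(k_j)$ is nonnegative and nondecreasing, so

$$
\sum_{j=0}^{W-1}\mathbf 1_{k_j\le J}\min\{1,k_{j+1}-k_j\}\le J+1.
$$

Since $j$ is uniform and the designs are independent, $\mathbb E[\bar g\,\mathbf 1_{\mathrm{KL}(U)\le J}]\le2J/W$. Cauchy–Schwarz, $T_{\theta'}\le1$ and Lemma 3 now give

$$
\mathbb E\big[\sqrt{\ell_{\theta'}}\,T_{\theta'}\mathbf 1_{\mathrm{KL}(U)\le J}\big]\le C(J^3/W)^{1/4}=CJ^{-1/4}.
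$$

The three contributions sum to at most $CJ^{-1/5}=CW^{-1/20}$. ∎

### A.5 All Rounds

Couple $\omega_r$ and $\omega_r^\circ$ maximally, using fresh randomness, and put $\chi_r=\mathbf 1\{\omega_r\ne\omega_r^\circ\}$. This reveals nothing further about the real $(y,F)$. Define

$$
Z_r=\frac1M\sum_{\theta'}\Big(\frac{p_{\theta'}(y_{U_r})}{p_\theta(y_{U_r})}\Big)^{1/2}.
$$

Then $Z_0=1$ and $Z_r\ge1/M$, and $Z_r/Z_{r-1}$ is the variable $Z$ of Lemma 5. Given the labels of round $r$, we have $\chi_r=1$ with probability $T$. Conditionally on the history before that round,

$$
\mathbb E\Big[\frac{Z_r}{Z_{r-1}}W^{\chi_r/40}\Big]\le1+CW^{1/40-1/20}.
$$

Iterating gives $\mathbb E[Z_RW^{X/40}]\le\exp(CRW^{-1/40})$. The proposition follows from $Z_R\ge1/M$. ∎

## B Proof of Theorem 1

The size bound is (3). Fix $\theta$ and write $\mathcal R=\operatorname{risk}_\theta(A)$, which we may assume is finite. Put $\eta=\epsilon^2/1000$ and $\mathcal R'=\mathcal R+\eta$.

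Let $\mathcal E=\{X\le\beta R\}$. For large enough $C$, the hypotheses give $\beta R\ge1$. With Proposition 1 and Markov's inequality, they also give

$$
\Pr(\mathcal E^c)\le MW^{-\beta R/80}\le\eta.
$$

Let $\mathcal H_r$ be the history just before $\omega_r$ is drawn. Let $a_r^\circ$ be the output of $\omega_r^\circ$, and let $\tilde F_r$ be the target in the posterior draw underlying it. Unconditionally, $(\omega_r^\circ,\tilde F_r)$ has the law of a run of $A$ and its target under $P_\theta$. Given $\mathcal H_r$, it is independent of $F$. Put $k=R/2$ and

$$
m_r=\mathbb E[F\mid\mathcal H_r],\quad \bar a_r=\mathbb E[a_r^\circ\mid\mathcal H_r],\quad \mathrm v_r=\mathrm v(U_r),\quad \mathrm v_r^+=\mathrm v(U_r\cup S(\omega_r^\circ)).
$$

Here $\mathrm v$ is computed under $\theta$. It is nonincreasing and at most $1$. Also set $U_{R+1}=U_R\cup S(\omega_R)$.

*Step 1: the first half reduces the variance.* We have $\mathbb E\,\mathrm v(S(\omega_r^\circ))\le\mathcal R$. On $\mathcal E$, at least $k/2$ of the sets $S(\omega_r^\circ)$ with $r\le k$ lie in $U_{k+1}$. On this event, $\mathrm v_{k+1}\le\frac2k\sum_{r\le k}\mathrm v(S(\omega_r^\circ))$. Hence $\mathbb E\,\mathrm v_{k+1}\le2\mathcal R'$.

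For $r>k$, it follows that $\mathbb E|\tilde F_r-F|^2=2\,\mathbb E\,\mathrm v_r\le4\mathcal R'$, and so

$$
\mathbb E|a_r^\circ-F|^2\le10\mathcal R'. \tag{15}
$$

*Step 2: averaging the ideal outputs.* Conditioning on $(\mathcal H_r,\omega_r^\circ)$ and using Jensen's inequality,

$$
\mathcal R=\mathbb E|a_r^\circ-\tilde F_r|^2\ge\mathbb E\,\mathrm v_r^++\mathbb E|\bar a_r-m_r|^2.
$$

Therefore $\mathbb E|\bar a_r-F|^2\le\mathcal R+\mathbb E(\mathrm v_r-\mathrm v_r^+)$.

If $\chi_r=0$, then $\mathrm v_{r+1}\le\mathrm v_r^+$. Telescoping gives $\sum_{r>k}(\mathrm v_r-\mathrm v_r^+)\le(1+X)\mathrm v_{k+1}$. Use this on $\mathcal E$, and bound each term by $1$ on $\mathcal E^c$, to get

$$
\frac1k\sum_{r>k}\mathbb E|\bar a_r-F|^2\le(1+8\beta)\mathcal R'.
$$

The vectors $a_r^\circ-\bar a_r$ are martingale differences. By (15) and conditional independence, their second moments are at most $10\mathcal R'$. As $1/k\le2\beta$, the average $a^\circ=\frac1k\sum_{r>k}a_r^\circ$ satisfies

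$$
\big(\mathbb E|a^\circ-F|^2\big)^{1/2}\le(1+C\sqrt\beta)\sqrt{\mathcal R'}. \tag{16}
$$

*Step 3: trimming.* For vectors indexed by a set $I$, let $\mathrm{SS}(I)$ be the sum of squared deviations from their mean. For nonempty $I'\subseteq I$, Cauchy–Schwarz gives

$$
|\operatorname{mean}_{I'}-\operatorname{mean}_I|\le\frac{\sqrt{|I\setminus I'|\,\mathrm{SS}(I)}}{|I'|}. \tag{17}
$$

Let $I$ be the set selected by the algorithm, and let $\hat a$ be its mean. Put $Y=\sum_{r>k}|a_r^\circ-F|^2$. On $\mathcal E$, the set $I_0=\{r>k:\chi_r=0\}$ is eligible for selection, so $\mathrm{SS}(I)\le\mathrm{SS}(I_0)\le Y$. Moreover, $I'=I\cap I_0$ has at least $(1-4\beta)k\ge k/2$ elements.

Apply (17) with this $I'$, first to $(a_r)_{r\in I}$ and then to $(a_r^\circ)_{r>k}$. The two families agree on $I'$, so $|\hat a-a^\circ|^2\le C\beta Y/k$ on $\mathcal E$. With (15), (16) and $\beta=c\delta^2$, we obtain

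$$
\mathbb E\big[|\hat a-F|^2\mathbf 1_{\mathcal E}\big]\le(1+\delta)\mathcal R'.
$$

*Step 4: projection.* Let $\Pi$ be the projection onto the ball of radius $B=7/\sqrt\epsilon$. If $|F|\le B$, then $|\Pi\hat a-F|\le\min\{|\hat a-F|,2B\}$. Otherwise $|\Pi\hat a-F|\le2|F|$. Gaussianity and (1) give $\mathbb E|F|^4\le3$. Hence

$$
\mathbb E|\Pi\hat a-F|^2\le(1+\delta)\mathcal R'+4B^2\eta+12/B^2\le(1+\delta)\mathcal R+\epsilon.\qquad∎
$$

## C Proof of Corollary 1

Project the output of $A$ onto the ball of radius $B=7/\sqrt\epsilon$. As in Step 4 above, this adds at most $12/B^2$ to its risk.

Suppose two models admit a coupling with $\Pr(y\ne y')\le\epsilon^4$ and $\mathbb E|F-F'|^2\le\epsilon^8$. By Cauchy–Schwarz and $\mathbb E|F|^4\le3$, any policy with output in this ball has risks that differ by at most $CB^2\epsilon^2=O(\epsilon)$ under the two models.

*Constraints.* Replace each violation flag by an independent $\mathcal N(b,1)$ label, which the learner can generate. This preserves (1), since label means are unrestricted. Let $A$ read a label above $b/2$ as a flag. As $b\to\infty$, the probability of any misreading tends to zero uniformly in $\theta$. For large $b$, the risk therefore changes by $O(\epsilon)$. By the Sauer–Shelah lemma, there are at most $(N+1)^v$ feasible subsets of the pool.

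*Hyperparameters.* Let $\|\theta-\theta'\|_\infty\le u$, with the same feasible set. Couple $f=m_\theta+K_\theta^{1/2}z$ and $f'=m_{\theta'}+K_{\theta'}^{1/2}z$ through one standard Gaussian vector $z$. The Powers–Størmer inequality states that $\|K^{1/2}-K'^{1/2}\|_{\mathrm F}^2\le\|K-K'\|_{\mathrm{tr}}$. It gives

$$
\mathbb E|f-f'|^2\le NH^2u^2+N^2Hu.
$$

Given $(f,f')$, Pinsker's inequality lets us couple the labels to differ with probability at most $C(|f-f'|+\sqrt NHu)$. Also $|F-F'|\le H|f-f'|$. So a grid of mesh $u=(\epsilon/(2NH))^C$ provides the coupling required above.

Apply Theorem 1 to the pairs of grid points and feasible sets. Their number satisfies $\log M\le C(p+v)\log(2NH/\epsilon)$. Transfer both risks from the nearest grid point to $\theta$, and rescale $\epsilon$ by a constant. The size bound (3) holds given any history, so it is unaffected. ∎

## D Proof of Theorem 2

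In both families, $F$ is the coordinate vector $e_\theta$. If the risk is at most $1/10$, the coordinate vector nearest to the output identifies $\theta$ with probability at least $4/5$. Stop the policy before it exceeds $T'=10T$ labels. By Markov's inequality, it still identifies each $\theta$ with probability at least $7/10$.

**(a)** Let $\theta$ be a leaf of a complete binary tree of depth $m$. The pool contains $\ell=\lceil8\log(200m)\rceil$ copies of each node. A label is standard normal noise, plus $1$ if its node lies on the path to $\theta$. The target is thus the latent function on the leaves.

A sequential policy descends the tree by thresholding, at $1/2$, the average label of the current node's left child. It errs with probability at most $me^{-\ell/8}\le1/200$, so its risk is at most $1/100$.

For the lower bound, let $\theta$ be uniform and put $h=\lfloor(m-1)/R\rfloor$. Consider a modified experiment in which, in round $r$, nodes deeper than $rh$ return only their noise. The queries of round $r$ then depend on $\theta$ only through its first $(r-1)h$ bits. So each queried node deeper than $rh$ lies on the true path with conditional probability at most $2^{-h}$.

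With shared noise, the two experiments therefore differ with probability at most $T'2^{-h}$. The modified experiment never reveals the last bit of $\theta$, so it succeeds with probability at most $1/2$. Hence $T'2^{-h}\ge1/5$, which gives $T\ge M^{1/R}/200$.

**(b)** Index the leaves of the same tree by $u\in\{\pm1\}^m$. The pool contains each internal node once and each leaf $m$ times. All labels have independent standard normal noise. Under both models, the internal nodes have independent standard normal latent values $z_v$. Put

$$
s_u=\sum_{t=1}^mu_t\,z_{(u_1,\dots,u_{t-1})},\qquad\lambda=C_1m^{-3/2}.
$$

The latent value at leaf $u$ is $\theta\lambda s_u$, where $\theta\in\{0,1\}$. For large $m$, (1) holds with $\kappa=2$.

A sequential policy descends by following the sign of each internal label. At the leaf it reaches, $s_u$ is a sum of $m$ i.i.d. terms of mean $1/\sqrt\pi>1/2$. So $s_u\ge m/2$ with probability tending to one. The policy then compares the average of that leaf's $m$ labels with $\lambda m/4$. For a large constant $C_1$ and large $m$, it errs with probability at most $1/200$.

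For the lower bound, let a query at an internal node also reveal $z_v$. This can only help. The two laws of the transcript are at total variation distance at least $2/5$. Pinsker's inequality, data processing and the chain rule conditional on all of $z$ give

$$
c\le\lambda^2\,\mathbb E_0\sum_{\text{leaf queries }u}s_u^2. \tag{18}
$$

Under $\theta=0$, leaf labels are independent of $z$. Let $s_u^{(r)}$ be the part of $s_u$ coming from nodes queried in round $r$, and let $m_r(u)$ be its number of terms. Given the past, the latent values at these nodes are independent standard normals.

As $u$ varies, $s_u^{(r)}$ ranges over at most $2T'$ nonzero linear forms. Indeed, each is determined by the deepest node of that round on the path, and the direction taken there. The Gaussian maximal inequality gives variables $Y_r$ such that

$$
|s_u^{(r)}|\le\sqrt{m_r(u)}\,Y_r\ \text{ for all }u,\qquad\mathbb E_0Y_r^2\le C\log(T+2).
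$$

Since $\sum_rm_r(u)\le m$, Cauchy–Schwarz gives $\big(\sum_rs_u^{(r)}\big)^2\le m\sum_rY_r^2$. Given the whole transcript, the unqueried part of $s_u$ is centred with variance at most $m$.

Thus (18) yields $c\le\lambda^2\,Tm\,R\log(T+2)$, that is, $TR\log(T+2)\ge cm^2$. Whether or not $T\ge m^2$, it follows that $TR\ge cm^2/\log m$. As $n=2m$ and $\log N=\Theta(m)$, this is the claim. ∎
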